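\documentclass[12pt]{article}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{times}

\newtheorem{theorem}{Theorem}
\newtheorem{fact}{Fact}
\newtheorem{lemma}{Lemma}

\newcommand{\E}{\mathbb{E}}
\newcommand{\hE}{\widehat{\mathbb{E}}}
\renewcommand{\Pr}{\mathbb{P}}
\newcommand{\scO}{\mathcal{O}}
\newcommand{\tO}{\widetilde{\mathcal{O}}}
\newcommand{\scX}{\mathcal{X}}
\newcommand{\hY}{\widehat{Y}}
\newcommand{\opt}{\mathrm{OPT}}
\newcommand{\rk}{\mathrm{rank}}
\newcommand{\alg}{\textsc{statusSieve}}
\newcommand{\algt}{\textsc{typeSieve}}
\newcommand{\sift}{\textsc{sift}}
\newcommand{\sel}{\textsc{select}}

\title{Active Link Classification Beyond Social Balance,\\ and Generalized Sorting with\\ $\scO(n\log^2 n)$ Comparisons}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We study active link classification on arbitrary graphs whose edge signs are explained by hidden node types. In the status model, where the signs follow a hidden ranking of the $n$ nodes, we show that $\scO(n\log^2 n)$ queries suffice to predict the labels of any graph $G=(V,E)$ with $\scO(n\log n)$ expected mistakes, in nearly linear time. It follows that generalized sorting, where only the pairs in $E$ may be compared, can be done with $\scO(n\log^2 n)$ expected comparisons on every graph. The best previous bound known to us is $\tO(\sqrt{n|E|})$, and $\Omega(n\log n)$ comparisons are necessary. We then treat every rule that maps two node types to a sign, under adversarial noise. Let $d$ be the size of the largest diagonal pattern in the rule. For $1\le w\le n$ and fixed $\varepsilon>0$, we make at most $(1+\varepsilon)\opt+w$ expected mistakes with $\tO(d^2n^2/w)$ queries, whatever the number of edges. For the status model, and for any fixed number $k\ge3$ of clusters, this tradeoff is optimal up to logarithmic factors.
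\end{abstract}

\section{Introduction}
In a signed network each edge is marked as positive or negative, according to whether it records trust or distrust, approval or disapproval. Link classification is the task of predicting these signs. An active learner knows the graph, chooses a few edges whose signs are revealed, and predicts the others. The basic question is how few queries are enough when the graph is arbitrary.

The answer depends on what is assumed about the signs. Social \emph{balance} posits two camps, with positive edges inside the camps and negative edges between them. Cesa-Bianchi, Gentile, Vitale and Zappella \cite{cgvz12,cgvz13} developed active learning under this bias. On a graph with $n$ nodes, their algorithms in \cite{cgvz13} come within a constant factor of the optimal number of mistakes with $\scO(n^{3/2})$ queries, in a model where signs are flipped at random. With $n-1$ queries the factor is bounded by the stretch of a spanning tree \cite{cgvz12}, for which a recent preprint gives $\scO(\log n)$ \cite{haj26}. These results rest on a special property of balance: the sign of an edge is the product of the signs along any path between its endpoints.

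The authors of \cite{cgvz13} acknowledge that two camps are a strong assumption. There are two standard alternatives. \emph{Weak balance} \cite{dav67} allows $k$ camps. \emph{Status} theory says that a link from $u$ to $v$ is positive when $v$ ranks above $u$, and it has been found to describe directed online networks better than balance does \cite{lhk10}. Neither has a product rule. Indeed, in both models the sign of an edge may remain undetermined after all other signs are known. Random queries still work, but $Q$ of them guarantee only $\tO(n|E|/Q)$ mistakes, even without noise. Much stronger results are known when every pair of nodes can be queried \cite{ail12,abe14}, and they depend on that freedom. Active learning on arbitrary directed networks was studied in \cite{lv16} under a different bias, based on the tendency of each user to give positive or negative signs.

The status model also contains an open problem about sorting. In \emph{generalized sorting}, introduced by Huang, Kannan and Khanna \cite{hkk11}, one must sort $n$ items while comparing only the pairs that are edges of a given graph. Items that are consecutive in the true order are promised to be adjacent. They gave an algorithm with $\tO(n^{3/2})$ comparisons, and Kuszmaul and Narayanan \cite{kn21} improved this to $\tO(\sqrt{n|E|})$. Nearly linear bounds are known for random graphs \cite{kn21}, for nearly complete graphs \cite{br16}, and when an accurate prediction of all the comparisons is supplied \cite{lrsz21}. To our knowledge, no bound $\scO(n^{3/2-c})$ with $c>0$ was known for all graphs.

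We show that the number of edges can be removed from all these bounds. For the status model, $\scO(n\log^2n)$ queries leave $\scO(n\log n)$ expected mistakes on any graph (Theorem~\ref{t:status}). Together with the method of Lu, Ren, Sun and Zhang \cite{lrsz21}, this solves generalized sorting with $\scO(n\log^2n)$ expected comparisons, in polynomial time (Theorem~\ref{t:sort}).

We then consider an arbitrary rule that maps the types of two nodes to a sign, and an arbitrary labeling. One parameter of the rule, its diagonal number, determines whether a nearly linear budget is enough on all graphs (Theorem~\ref{t:general} and Fact~\ref{f:lower}). When it is, we come within a factor $1+\varepsilon$ of the best assignment of types, plus a small additive term. This general algorithm takes exponential time. For the status model we also give a polynomial-time version that tolerates noise, at the price of a polylogarithmic factor in the mistakes (Theorem~\ref{t:time}).

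\section{Preliminaries and notation}
Let $G=(V,E)$ be a directed graph with $n\ge2$ nodes and no loops or repeated edges. An undirected graph is first oriented arbitrarily. The edge $(u,v)$ has \emph{tail} $u$, \emph{head} $v$, and an unknown label $Y_{u,v}\in\{-1,+1\}$. The labels are fixed in advance. The learner queries edges adaptively and outputs a prediction $\hY$ for every edge. We write $M$ for the number of edges on which $\hY\ne Y$. Our upper bounds count mistakes on all edges, and our lower bounds count them only on unqueried edges.

A \emph{rule} is a function $\varphi:\scX\times\scX\to\{-1,+1\}$ on a finite set of types, and is known to the learner. An \emph{assignment} $x:V\to\scX$ gives the edge $(u,v)$ the sign $\varphi(x_u,x_v)$. Let $B_x$ be the set of edges on which this sign differs from $Y$, and let $\opt=\min_x|B_x|$. The labeling is \emph{consistent} if $\opt=0$. The notation $\tO$ hides powers of $\log(n|\scX|)$.

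The \emph{diagonal number} $d$ of $\varphi$ is the largest integer for which there are types $y_1,\dots,y_d$, types $z_1,\dots,z_d$, and a sign $\theta$ such that
\[
\varphi(y_i,z_j)=\theta\quad\Longleftrightarrow\quad i=j .
\]
It is a close relative of the star number of Hanneke and Yang \cite{hy15}. Here are three examples.
\begin{itemize}
\item In the \emph{status model}, $\scX=\{1,\dots,n\}$ and $\varphi(y,z)=+1$ exactly when $y<z$. Here $d=1$. In this model we allow only injective assignments. A consistent labeling thus comes from a linear order $\prec$ of $V$, with $Y_{u,v}=+1$ exactly when $u\prec v$.
\item In the \emph{$k$-cluster model}, $\scX=\{1,\dots,k\}$ and $\varphi(y,z)=+1$ exactly when $y=z$. Here $d=k$.
\item If the matrix of $\varphi$ has real rank $k$, then $d\le k+1$.
\end{itemize}

Under balance, a spanning forest determines a consistent labeling. The next fact shows that other models force a tradeoff between queries and mistakes, and that adaptivity matters.

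\begin{fact}\label{f:lower}
Consider the status model, or any rule with $d\ge3$, and an integer $1\le w\le n/24$. Suppose a learner makes at most $Q$ queries and has $\E M\le w$ on every consistent labeling of every $n$-node graph. Then $Q=\Omega\bigl(n^2\min\{1,d/w\}\bigr)$. If the learner chooses all its queries in advance, then also $Q=\Omega(n^2/\sqrt w)$.
\end{fact}
\begin{proof}
We use random labelings, so we may assume that the learner is deterministic.

Let $k=\min\{\max\{d-2,1\},3w\}$, $c=\lceil 3w/k\rceil$ and $a=\lfloor n/(2ck)\rfloor$. Then $3w\le ck\le6w$ and $a\ge2$. Take $c$ disjoint complete bipartite graphs, each with $ak$ tails and $ak$ heads, so that $|E|\ge n^2k/(96w)$. Split the tails of each copy into $k$ groups of size $a$, and call the edges leaving a group a \emph{cell}. There are $ck$ cells, each with $g=a^2k\ge4$ edges. In each cell choose one special edge, uniformly and independently. Special edges get one sign and all other edges get the opposite sign.

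This labeling can be made consistent. In the status model each copy has one special edge $(u,v)$. List the other tails first, then $v$, then $u$, then the other heads. If $d\ge3$, give the distinct heads of special edges in a copy distinct types among $z_3,\dots,z_d$, and give their tails the matching types $y_i$. All other tails get $y_1$ and all other heads get $z_2$.

Suppose $Q\le|E|/16$. At most a quarter of the cells receive more than $g/4$ queries. The first $g/4$ queries in a cell find its special edge with probability at most $1/4$. So, in expectation, at least half of the cells end with their special edge uniformly distributed over two or more unqueried edges. Each such cell costs at least one mistake in expectation. Hence $\E M\ge ck/2>w$, which proves the first claim.

For the second claim take a complete bipartite graph with $h=\lfloor n/2\rfloor$ nodes on each side. Make each node special independently with probability $\rho=3\sqrt w/h\le1/2$, and call an edge special if both its ends are. This is consistent: use the order above with sets in place of $u$ and $v$, or use the types $y_3,z_3$. Suppose $Q\le h/(16\rho)$. Then at least $3h/4$ tails have at most $1/(4\rho)\le h/2$ queried edges. Let $(u,v)$ be an unqueried edge at such a tail. With probability at least $3\rho/4$, the node $v$ is special and no queried neighbor of $u$ is. The answers then say nothing about $u$, and the learner errs on $(u,v)$ with probability at least $\rho$. Thus $\E M\ge\frac{3h}4\cdot\frac h2\cdot\frac{3\rho^2}{4}>w$.
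\end{proof}

\section{Algorithms and their analysis}
We begin with consistent labelings in the status model. We need the following standard estimate for learning a linear order from random examples.

\begin{fact}\label{f:vc}
Let $\sigma$ range over the linear orders of a set of at most $t$ elements. Suppose that, for each value of $Z$, the bit $g(\sigma,Z)\in\{0,1\}$ depends only on how $\sigma$ orders at most $\kappa$ pairs, which are determined by $Z$. If $Z_1,\dots,Z_s$ are independent copies of $Z$ and $s\ge t$, then
\[
\E\,\sup_\sigma\Bigl|\frac1s\sum_{j=1}^s g(\sigma,Z_j)-\E\, g(\sigma,Z)\Bigr|
=\scO\left(\sqrt{\frac ts\ln\frac{e\kappa s}{t}}\right).
\]
\end{fact}
\begin{proof}
Linear orders cannot shatter a set of pairs that contains a cycle, so their VC dimension is less than $t$. By Sauer's lemma they induce at most $(e\kappa s/t)^t$ patterns on the pairs determined by the sample. Symmetrization and Massart's lemma give the bound; see \cite{sb14} for these tools.
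\end{proof}

Call an edge an \emph{error} if the current prediction on it is wrong. Fact~\ref{f:vc} says that $\scO(n)$ random queries remove most of the errors from any set of edges in which errors have constant density. The difficulty is that errors soon become rare. Our approach is to concentrate them again, by finding a much smaller set of edges that still contains most of them.

Consider a set of edges, stored as lists: $N(u)$ holds the heads of the edges with tail $u$. We identify $v\in N(u)$ with the edge $(u,v)$. Suppose that every list has length at most $h$, that every edge is predicted $+1$, and that there are at least $n$ errors. A random error can then be found with $\scO(h)$ queries, and the whole list of its tail can be read with $h$ more. So $\scO(n)$ queries pay for about $n/h$ such tails, which we call \emph{anchors}.

The anchors found to be below a node $v$ give a lower estimate $a(v)$ of its status. If $(u,v)$ is an error, then $a(v)$ is below $u$. If $(u,v')$ is correct, then $a(v')$ is usually not below $u$, because the tail of a random error is distributed like an anchor and is unlikely to exceed all the anchors below $v'$. Sorting $N(u)$ by $a$ therefore brings the errors to the front.

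We do not know the true order of the anchors, and the graph may not allow us to learn it. It turns out that an order consistent with the answers serves as well. Only about $n/h$ nodes are being ordered, so a sample of $\scO(n/h)$ errors is large enough to prevent overfitting. The price of finding an error grows with $h$, and the number of errors we need falls at the same rate.

This is the subroutine \sel\ of Figure~\ref{f:sub}. There, to \emph{probe} $u$ means to choose a uniform position in $\{1,\dots,h\}$ and to query the edge at that position of $N(u)$, if there is one. We fix $\gamma=1/360$, and $C$ is a sufficiently large integer constant. The subroutine \sift\ first repairs the lists in which errors are dense, and then applies \sel\ to the others.

The main algorithm \alg\ (Figure~\ref{f:alg}) keeps each edge at some level, and lists at level $i$ have length at most $2^i$. Selected edges move down a level and the others move up. Errors thus drift toward shorter lists, where they become dense and are repaired.

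\begin{figure}[h!]
\hrule\smallskip
$\alg(w)$\qquad Parameter: $1\le w\le n$.
\begin{enumerate}\setlength{\itemsep}{0pt}
\item Let $L=\lceil\log_2n\rceil$. Put every edge at level $L$, with prediction $+1$.
\item Repeat $5L$ times:
\begin{enumerate}\setlength{\itemsep}{0pt}
\item For $i=0,\dots,L$, run \sift\ on the edges of level $i$ with $h=2^i$. Let $K_i$ be the set it returns.
\item For all $i$ at once, move $K_i$ to level $i-1$ and the other edges of level $i$ to level $\min\{i+1,L\}$.
\end{enumerate}
\item Output the current prediction.
\end{enumerate}
\hrule
\caption{\label{f:alg}The main loop of \alg.}
\end{figure}

\begin{figure}[h!]
\hrule\smallskip
\sift\qquad Input: lists of length at most $h$.
\begin{enumerate}\setlength{\itemsep}{0pt}
\item Probe every node $1/\gamma$ times. Set aside the lists in which an error is found, and let $H$ be the set of their edges.
\item If $H\neq\emptyset$, query $Cn$ independent uniform edges of $H$. If more than a $2\gamma^2$ fraction are errors, predict all of $H$ by a linear order consistent with these answers.
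\item Run \sel\ on the edges outside $H$ that are predicted $+1$. Run it again, with all signs reversed, on those predicted $-1$. Return the union of the two outputs.
\end{enumerate}
\hrule\smallskip
\sel\qquad Input: lists of length at most $h$, all predicted $+1$.
\begin{enumerate}\setlength{\itemsep}{0pt}
\item Let $t=\lceil n/(\gamma h)\rceil$ and $s=Ct$. Probe $\lceil Csnh/w\rceil$ independent uniform nodes. If fewer than $s$ probes hit an error, return $\emptyset$. Otherwise let $(u_1,v_1),\dots,(u_s,v_s)$ be the first $s$ hits.
\item Query the lists of $u_1,\dots,u_s$. Compute a linear order $\sigma$ of $V$ consistent with the labels of these lists, by a deterministic procedure that ignores the order of the samples.
\item For each node $v$, let $A(v)$ consist of the first $1/\gamma$ indices $i\le t$ with $v\in N(u_i)$ and $u_i\prec v$, or of all such indices if there are fewer. Let $a(v)$ be the $\sigma$-largest $u_i$ with $i\in A(v)$, or $-\infty$ if $A(v)=\emptyset$.
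\item Let $\rk(u,v)=|\{v'\in N(u):a(v')\le_\sigma a(v)\}|$. Return the edges of rank at most $h/8$.
\end{enumerate}
\hrule
\caption{\label{f:sub}The subroutines \sift\ and \sel.}
\end{figure}

The proofs of all theorems are in the appendix.

\begin{theorem}\label{t:status}
Let $G$ be any graph with a labeling consistent with the status model, and let $1\le w\le n$. Then $\alg(w)$ makes $\scO\bigl((n^2/w)\log^2n\bigr)$ queries and satisfies $\E M=\scO(w\log n)$.
\end{theorem}

The product of the two bounds is $\scO(n^2\log^3n)$, and Fact~\ref{f:lower} gives $\Omega(n^2)$. With $w=n$, the prediction is accurate enough for the sorting method of \cite{lrsz21}.

\begin{theorem}\label{t:sort}
Let $G$ be any graph on $n$ nodes, and let $\prec$ be an unknown linear order in which consecutive nodes are adjacent in $G$. There is a randomized polynomial-time algorithm that compares only adjacent nodes, always outputs $\prec$, and makes $\scO(n\log^2n)$ comparisons in expectation.
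\end{theorem}

The complete graph requires $\Omega(n\log n)$ comparisons, so the worst-case complexity of generalized sorting is now determined up to a factor $\log n$.

\subsection{Refinements}
We now allow an arbitrary rule and an arbitrary labeling. The resulting algorithm, \algt, also shortens the lists while keeping the errors, and it differs from \alg\ in three ways.

First, the lower estimate $a(v)$ is replaced by the set of types of $v$ that agree with the anchors. For each possible type of $u$, this leaves a set of edges at $u$ that could be errors. The diagonal number is used twice: to show that this set is usually small for the true type of $u$, and to show that the union of all the small sets is small.

Second, noise on the edges of the anchors could exclude the true type of $v$. We therefore let $v$ use only an initial part of the anchor sequence. The more often we see errors at $v$, the shorter this part is.

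Third, the learner cannot tell the errors it could fix from those caused by noise. It therefore tries all types for the anchors, and greedily keeps a few of the resulting edge sets.

\begin{theorem}\label{t:general}
Let $\varphi$ be a rule with diagonal number $d$, and let $0<\varepsilon\le1$ and $1\le w\le n$. On any graph and any labeling, \algt\ satisfies
\[
\E M\le(1+\varepsilon)\,\opt+w ,
\]
and it makes at most $d^2\,(n^2/w)\,\bigl(\varepsilon^{-1}\log(n|\scX|)\bigr)^{\scO(1)}$ queries.
\end{theorem}

Take $w=\lfloor n/24\rfloor$, a fixed $\varepsilon$, and a rule with $d\ge3$ and polynomially many types. By Fact~\ref{f:lower} and Theorem~\ref{t:general}, the worst-case number of queries lies between $\Omega(n\min\{d,n\})$ and $\tO(d^2n)$. It is therefore nearly linear exactly when $d$ is at most polylogarithmic. A query set chosen in advance, as in \cite{cgvz13}, must have size $\Omega(n^{3/2})$ for the same guarantee.

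The noise model of \cite{cgvz13} makes sense for any rule. One starts from a consistent labeling and flips each label with probability at most $p<1/2$, with arbitrary correlations. Then $\E\,\opt\le p|E|$, and Theorem~\ref{t:general} gives $\E M\le(1+\varepsilon)p|E|+w$. Independent flips force $p(|E|-Q)$ expected mistakes on any learner with $Q$ queries. So, for bounded $d$, a nearly linear budget comes within a factor $1+\scO(\varepsilon)$ of the optimum whenever $p|E|=\Omega(n)$ and $Q\le\varepsilon|E|/2$.

Several ingredients have precedents. Covering an unknown set by a member of a small family, described by a short list of nodes, is the idea of the container method \cite{kw82,bms15,st15}. Our symmetry arguments are of the kind used in sampling lemmas for geometric optimization \cite{gw01} and in learning with comparisons \cite{klmz17}. The movement between levels resembles the reweighting of Clarkson \cite{cla95}. What we add is a construction of containers for the errors of a predictor, whose description gets shorter as the errors get more expensive to find.

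\subsection{Complexity analysis and implementation}
Apart from sampling, \alg\ uses only topological sorting and linear-time selection. By contrast, \algt\ searches over assignments. This search can be replaced by an \emph{$\alpha$-approximate fitting procedure}. Given a multiset of labeled edges, such a procedure returns an assignment with at most $\alpha$ times the minimum number of disagreements. For the status model this is the weighted feedback arc set problem, which has a polynomial-time approximation with $\alpha=\scO(\log n\log\log n)$ \cite{enss98}.

\begin{theorem}\label{t:time}
\begin{enumerate}
\item $\alg(w)$ runs in time $\scO\bigl(|E|\log n+(n^2/w)\log^2n\bigr)$, and its queries can be issued in $\scO(\log n)$ batches.
\item Given an $\alpha$-approximate fitting procedure, a variant of \algt\ runs in time polynomial in $n$ and $|\scX|$, makes $\tO(d^2n^2/w)$ queries, and has $\E M\le\scO(\alpha\log n)\,\opt+w$. In the status model this gives a polynomial-time learner with $\tO(n^2/w)$ queries and
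\[
\E M\le\scO(\log^2n\log\log n)\,\opt+w .
\]
\end{enumerate}
\end{theorem}

\section{Conclusions and open problems}
Learning the signs of an arbitrary graph from a nearly linear number of queries does not require the product rule of social balance. It is possible for every rule of small diagonal number, provided that the learner is adaptive and may make about one additional mistake per node.

We do not know whether generalized sorting is possible with $\scO(n\log n)$ comparisons, or with a nearly linear number deterministically. The dependence on the diagonal number lies between $d$ and $d^2$. It is open whether the factor $1+\varepsilon$ can be reached in polynomial time for the status model, and we have no efficient algorithm for three clusters. The constants in our analysis are large, and we have not run experiments.

\section{Appendix with the proofs}
For a given collection of lists, $F$ denotes the set of errors in them. We write $F(u)$ for the errors with tail $u$, and $f(u)=|F(u)|$. The same notation restricts other edge sets to the list of $u$.

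\subsection*{The status model}

\begin{lemma}\label{l:select}
For $h\le2n$, \sel\ makes $\scO(n^2/w)$ queries and returns at most $h/8$ edges of each list. The expected number of errors that it does not return is at most
\[
w+25\gamma|F|+\frac8h\sum_u f(u)^2 .
\]
\end{lemma}
\begin{proof}
The query bound follows from $sh=\scO(n)$ and $w\le n$. Among the returned edges of a list, take one with the largest $a(v)$. Its rank counts all of them, so there are at most $h/8$.

If $|F|<w$ we are done. Otherwise each probe in Line~1 hits an error with probability at least $w/(nh)$, and the expected number of hits is at least $Cs$. By a Chernoff bound, Line~1 returns $\emptyset$ with probability at most $\gamma$. This contributes $\gamma|F|$. From now on we condition on the other case, in which the samples $(u_j,v_j)$ are independent and uniform in $F$.

\emph{The sampled errors have small rank.} Fix $j>t$. Call $u$ a \emph{lower neighbor} of $v$ if $v\in N(u)$ and $u\prec v$. Call $j$ a \emph{record} for $v$ if $u_j$ is a lower neighbor of $v$ and $a(v)<_\sigma u_j$.

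The order $\sigma$ agrees with the queried lists, and $(u_j,v_j)$ is an error. Hence $a(v_j)<_\sigma v_j<_\sigma u_j$. Every node $v$ counted in $\rk(u_j,v_j)$ therefore has $a(v)<_\sigma u_j$. For such a node, either $(u_j,v)$ is an error or $j$ is a record for $v$. So
\[
\rk(u_j,v_j)\le f(u_j)+|\{v: j\text{ is a record for }v\}| .
\]

Condition on the multiset of the $t+1$ samples in positions $1,\dots,t,j$, and on all the other samples. This fixes $\sigma$, while the arrangement of the $t+1$ samples remains uniformly random. Let $k_v$ be the number of them whose tail is a lower neighbor of $v$. Then $\sum_vk_v\le(t+1)h$.

Suppose $k_v\geq1$. Position $j$ holds one of these $k_v$ samples with probability $k_v/(t+1)$. Given this, the $\min\{1/\gamma+1,k_v\}$ samples indexed by $A(v)\cup\{j\}$ are exchangeable. The tail in position $j$ is strictly the $\sigma$-largest of their tails with probability at most $\gamma+1/k_v$. The expected number of records is thus at most
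\[
\sum_v\frac{\gamma k_v+1}{t+1}\le\gamma h+\frac n{t+1}\le2\gamma h .
\]
Since $\E f(u_j)=\sum_uf(u)^2/|F|$, we obtain
\begin{equation}\label{e:train}
\E\,\frac{\rk(u_j,v_j)}h\le\frac{\sum_uf(u)^2}{h|F|}+2\gamma\qquad(j>t).
\end{equation}

\emph{Most errors have small rank.} Now condition only on the first $t$ samples. This fixes the sets $A(v)$. Every linear order $\pi$ of $\{u_1,\dots,u_t\}$ defines functions $a_\pi$ and $\rk_\pi$ as in Lines~3 and~4.

Let $Z$ consist of a uniform error $(u,v)$ and an independent uniform position in $\{1,\dots,h\}$. Put $g(\pi,Z)=1$ if this position of $N(u)$ holds a node $v'$ with $a_\pi(v')\le_\pi a_\pi(v)$, and $g(\pi,Z)=0$ otherwise. The mean of $g$ over the position is $\rk_\pi(u,v)/h$. Moreover, $g$ depends on at most $\gamma^{-2}$ comparisons, those between $A(v)$ and $A(v')$.

For the analysis only, attach an independent position to each of the $(C-1)t$ samples with $j>t$. They become independent copies of $Z$. By Fact~\ref{f:vc}, for large $C$, the expected supremum over $\pi$ of the deviation between the sample mean and the true mean is at most $\gamma$. Apply this to the restriction of $\sigma$, which does not depend on the attached positions. With (\ref{e:train}) we get
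\[
\E\sum_{(u,v)\in F}\frac{\rk(u,v)}h\le\frac1h\sum_uf(u)^2+3\gamma|F| .
\]
An error that is not returned contributes more than $1/8$ to the sum on the left. Multiplying by $8$ and adding $\gamma|F|$ proves the lemma.
\end{proof}

\begin{lemma}\label{l:sift}
Suppose \sift\ receives $m$ edges with error set $F$, and $h\le2n$. It makes $\scO(n^2/w)$ queries and returns at most $h/4$ edges of each list. After the call, the expected number of errors is at most $|F|+me^{-n}$. The expected number of errors outside the returned set is at most $|F|/10+2w+me^{-n}$.
\end{lemma}
\begin{proof}
The bounds on the queries and on the returned set follow from Lemma~\ref{l:select}. That lemma applies to the second call as well, since reversing all signs amounts to reversing $\prec$.

The list of $u$ enters $H$ with probability at most $f(u)/(\gamma h)$. It stays out with probability at most $e^{-f(u)/(\gamma h)}$. Since $ze^{-z/\gamma}\le\gamma$ for $z\ge0$,
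\begin{equation}\label{e:mark}
\E|H|\le\frac{|F|}\gamma,\qquad\quad
\E\sum_{u\text{ not set aside}}\frac{f(u)^2}h\le\gamma|F| .
\end{equation}

Consider Line~2. Use Fact~\ref{f:vc} with $t=n$ and $\kappa=1$, together with the inequalities of McDiarmid and Hoeffding. For large $C$, with probability at least $1-e^{-n}$, the sample error rates of all linear orders and of the current prediction are within $\gamma^2$ of their error rates on $H$. The exceptional event accounts for the terms $me^{-n}$, so assume that it does not occur.

If the prediction on $H$ is replaced, its error rate goes from more than $\gamma^2$ to at most $\gamma^2$. If it is kept, its error rate is at most $3\gamma^2$. In both cases the number of errors does not increase, and at most $3\gamma^2|H|$ errors remain in $H$. No prediction outside $H$ changes.

By (\ref{e:mark}), the errors remaining in $H$ contribute at most $3\gamma|F|$ in expectation. By Lemma~\ref{l:select} and (\ref{e:mark}), the two calls to \sel\ together miss at most $2w+25\gamma|F|+8\gamma|F|$ errors in expectation. The total is $36\gamma|F|+2w=|F|/10+2w$.
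\end{proof}

\begin{proof}[Proof of Theorem~\ref{t:status}]
We first check that lists at level $i$ have length at most $2^i$. At level $L$ this holds because $2^L\ge n$. For $i<L$, a new list at level $i$ receives at most $2^{i+1}/4$ edges from above and at most $2^{i-1}$ from below. Also $K_0=\emptyset$, so no edge leaves the range of levels. There are $5L(L+1)$ calls to \sift, which gives the query bound.

Let $T_i^r$ be the expected number of errors at levels $i$ and above after $r$ rounds. Thus $T_{L+1}^r=0$ and $T_{-1}^r=T_0^r$. An edge that ends a round at level $i$ or above either started above level $i$, or started at level $i$ or $i-1$ and was not returned. By Lemma~\ref{l:sift} and $|E|e^{-n}\le1\le w$, for $0\le i\le L$ we have
\[
T_i^{r+1}\le T_{i+1}^r+\frac{T_{i-1}^r-T_{i+1}^r}{10}+5w
=0.9\,T_{i+1}^r+0.1\,T_{i-1}^r+5w .
\]
It follows by induction on $r$ that, for $-1\le i\le L+1$,
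\[
T_i^r\le n^2\,2^{L+1-i}\,(0.65)^r+7w\,(L+1-i).
\]
The induction step for $0\le i\le L$ uses $0.9/2+0.1\cdot2=0.65$ and $0.8\cdot7\ge5$. The case $i=L+1$ is trivial, and the case $i=-1$ follows from $i=0$. Since $(0.65)^5<1/8$, we conclude that $\E M=T_0^{5L}\le2+7w(L+1)$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{t:sort}]
Run $\alg(n)$. This takes $\scO(n\log^2n)$ comparisons and leaves $M$ wrong predictions, with $\E M=\scO(n\log n)$. Lu, Ren, Sun and Zhang \cite{lrsz21} showed how to finish with $\scO(n\log n+M)$ comparisons. For completeness we give a version of their argument. Fix the prediction.

Let $P(u)$ be the set of neighbors predicted to be below $u$, and let $S(u)\subseteq P(u)$ be those that really are. We grow a set $U$ of \emph{settled} nodes, for which $S(u)$ is known. The true direction of every edge inside $U$ is then known. Call two nodes \emph{comparable} if a directed path of such edges joins them. Call $u\notin U$ \emph{ready} if every two distinct nodes of $S(u)$ are comparable. The lowest unsettled node is ready, because all nodes below it are settled and consecutive nodes are adjacent.

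Each node $u$ scans the pairs of distinct nodes of $P(u)$ in an independent uniformly random order. It skips a pair that is comparable, or that contains a node known to lie outside $S(u)$. Otherwise it compares both nodes with $u$. If one of them is outside $S(u)$, the scan continues. If both are in $S(u)$, the scan pauses until the pair becomes comparable.

Advance the scans of all unsettled nodes as far as possible. A scan reaches its end exactly when its node is ready. Take the ready node $u$ of smallest index. The nodes of $P(u)$ that are not known to lie outside $S(u)$ are pairwise comparable, so a binary search among them finds $S(u)$. Settle $u$ and repeat. When $U=V$, all directions are known, and so is $\prec$.

The binary searches cost $\scO(n\log n)$ in total. Every other queried pair either exposes a new wrong prediction or causes a pause. The order in which nodes are settled does not depend on the random scans, so each pair becomes comparable at a fixed time. The scan of $u$ pauses at a pair of $S(u)$ only if this time is strictly later than the times of all earlier pairs of $S(u)$ in the scan. For the $i$-th such pair this has probability at most $1/i$. Each node therefore pauses $\scO(\log n)$ times in expectation. All steps take polynomial time.
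\end{proof}

\subsection*{General rules and arbitrary labelings}
For a list length $h\in\{1,2,4,\dots,2^L\}$ we use the parameters
\[
\Lambda=L+1,\qquad \eta=\frac{\varepsilon}{100\Lambda},\qquad
\xi=\frac{\eta^3}{16d^2\Lambda},\qquad
\beta=\frac{\xi}{1+\ln\lceil n/\xi\rceil},
\]
\[
T=\Bigl\lceil\frac n{\xi h}\Bigr\rceil,\qquad b=\frac{\eta h}{4d\Lambda}.
\]
Fix a prediction $\hY$ and lists of length at most $h$. For an assignment $x$, let $D_x$ be the set of edges on which $\varphi(x_u,x_v)\ne\hY_{u,v}$. Since labels are binary, $F\cap D_x=F\setminus B_x$.

A \emph{container} is specified by nodes $c_1,\dots,c_T$ (the scouts), nodes $a_1,\dots,a_T$ (the anchors), and types $y_1,\dots,y_T$. For a node $v$, let $i_v$ be the first index $i$ with $(c_i,v)\in F$, or $T$ if there is none. Let $\tau_v=\lfloor\eta i_v\rfloor$, and define
\begin{align*}
I_v&=\{z\in\scX:\ \varphi(y_i,z)=\hY_{a_i,v}\text{ for all }i\le\tau_v\text{ with }v\in N(a_i)\},\\
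R(u,y)&=\{v\in N(u):\ \varphi(y,z)\ne\hY_{u,v}\text{ for some }z\in I_v\}.
\end{align*}
The container $K$ is given by
\[
K(u)=\bigcup\,\{R(u,y):\ y\in\scX,\ |R(u,y)|\le b\}.
\]
There are at most $(n^2|\scX|)^T$ containers. The learner can compute a container once it has queried the lists of its scouts.

\begin{lemma}\label{l:width}
Every container has $|K(u)|\le2db$ for all $u$.
\end{lemma}
\begin{proof}
Among the sets whose union defines $K(u)$, take a minimal subfamily $R(u,y'_1),\dots,R(u,y'_k)$ with the same union. Each $R(u,y'_j)$ has a node $v_j$ that lies in none of the others. Choose $z_j\in I_{v_j}$ with $\varphi(y'_j,z_j)\ne\hY_{u,v_j}$. For $i\ne j$ we have $\varphi(y'_i,z_j)=\hY_{u,v_j}$, because $v_j\notin R(u,y'_i)$. The indices with a common value of $\hY_{u,v_j}$ thus form a diagonal pattern. Hence $k\le2d$.
\end{proof}

\begin{lemma}\label{l:cover}
Let $x$ be any assignment. Let $\mu$ be a distribution on nodes $u$ with $f(u)\le\min\{\bar f,\beta h\}$. Draw the scouts, the anchors and a further node $u$ independently from $\mu$, and set $y_i=x_{a_i}$. Then
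\[
\E\,\bigl|(F\setminus B_x)(u)\setminus K(u)\bigr|\le\eta\bar f+\eta\,\E|D_x(u)| .
\]
\end{lemma}
\begin{proof}
Condition on the scouts and fix $v$. Consider the $\tau_v+1$ draws $a_1,\dots,a_{\tau_v},u$. Each draw $a$ with $v\in N(a)$ imposes the constraint $\varphi(x_a,z)=\hY_{a,v}$ on a type $z$. Call a draw \emph{essential} if some type violates its constraint and satisfies those of all the other draws. Essential draws with a common value of $\hY_{a,v}$ form a diagonal pattern, so at most $2d$ draws are essential.

We have $v\in R(u,x_u)$ exactly when the last draw is essential. By symmetry this has probability at most $2d/(\tau_v+1)\le2d/(\eta i_v)$. Therefore
\[
\E|R(u,x_u)|\le\frac{2d}\eta\sum_v\frac1{i_v}
\le\frac{2d}\eta\Bigl(\frac nT+\sum_{i=1}^T\frac{f(c_i)}i\Bigr)
\le\frac{2d}{\eta}\cdot2\xi h=\eta b .
\]
By Markov's inequality, $|R(u,x_u)|>b$ with probability at most $\eta$. This event contributes at most $\eta\bar f$.

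Otherwise $R(u,x_u)\subseteq K(u)$. If $(u,v)\in D_x$ and $x_v\in I_v$, then $v\in R(u,x_u)$. So an edge $(u,v)$ of $F\setminus B_x=F\cap D_x$ can be missed only if $x_v\notin I_v$.

Now remove the conditioning. For $a\sim\mu$, let $r_v=\Pr(v\in F(a))$ and $q_v=\Pr(v\in D_x(a))$. If $r_v>0$, then $\E\,i_v\le1/r_v$. The event $x_v\notin I_v$ requires $v\in D_x(a_i)$ for some $i\le\tau_v$. The anchors are independent of the scouts, so its probability is at most $q_v\,\E\tau_v\le\eta q_v/r_v$. This event is also independent of $u$. The expected number of edges missed in this way is at most
\[
\sum_{v:\,r_v>0}r_v\cdot\frac{\eta q_v}{r_v}\le\eta\,\E|D_x(u)| .\qedhere
\]
\end{proof}

\begin{proof}[Proof of Theorem~\ref{t:general}]
\emph{The algorithm.} \algt\ starts from an arbitrary prediction and runs $L+1$ phases. A phase starts with all edges in the lists and with $H=\emptyset$. For $h=2^L,2^{L-1},\dots,1$ it performs the following four steps. Put
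\[
w_0=\frac w{4\Lambda},\qquad s=\bigl\lceil CT\eta^{-3}\ln(n|\scX|)\bigr\rceil,\qquad s'=\lceil Cs\Lambda/\eta\rceil .
\]
\begin{enumerate}
\item Probe each node $\lceil C\beta^{-1}\ln n\rceil$ times. If at least a $\beta/2$ fraction of its probes hit errors, move its list to $H$. Below, $F$ and $f$ refer to the remaining lists. For $0\le j\le L$, let $S_j=\{u:2^j\le f(u)<2^{j+1}\}$, and let $F_j$ be the set of errors with tail in $S_j$.

\item Probe $\lceil Cs'nh/w_0\rceil$ independent uniform nodes, stopping after $s'$ hits. For each hit, query the list of its tail $u$. This reveals $f(u)$ and the index $j$ with $u\in S_j$. Add $u$ to sample $j$ with probability $2^j/f(u)$.

\item For each $j$, start with $K^j=\emptyset$. If sample $j$ has at least $s$ entries, keep the first $s$, and let $\hE$ denote the average over them. Then, as long as some container $K$ with scouts in this sample satisfies
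\[
\hE\,\bigl|(F(u)\cap K(u))\setminus K^j(u)\bigr|>\eta\,2^{j+1},
\]
add its edges to $K^j$.

\item Replace each list $N(u)$ by $\bigcup_jK^j(u)$, discarding the other edges for the rest of the phase.
\end{enumerate}
At the end of the phase, if $H\ne\emptyset$, query $\lceil Cn\ln(n|\scX|)/(\eta^2\beta)\rceil$ independent uniform edges of $H$. Find an assignment $x'$ with the fewest disagreements on them, and predict $H$ by $x'$. This is the only change to $\hY$ in the phase.

\emph{List lengths and queries.} Each addition in Step~3 raises $\hE|F(u)\cap K^j(u)|$ by more than $\eta2^{j+1}$, and this average is below $2^{j+1}$. So there are at most $1/\eta$ additions. By Lemma~\ref{l:width}, the new lists have length at most $\Lambda\cdot2db/\eta=h/2$, as the next iteration requires. Both $s'h$ and $n/\beta$ are at most $d^2n\,(\varepsilon^{-1}\log(n|\scX|))^{\scO(1)}$. The query bound follows.

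\emph{Exceptional events.} By Chernoff bounds, for large $C$, the following statements hold throughout a phase except with probability $1/(4n^2)$.
\begin{itemize}
\item[(a)] Every list moved to $H$ has at least $\beta h/4$ errors, and every list left by Step~1 has fewer than $\beta h$.
\item[(b)] If $|F|\ge w_0$, then every $j$ with $|F_j|\ge\eta|F|/\Lambda$ receives at least $s$ entries.
\item[(c)] The error rate of every assignment on $H$ is at most $(1+\eta)$ times its rate on the final sample, plus $\eta\beta$.
\end{itemize}
For (b), note that a hit adds any given $u\in S_j$ with probability $2^j/|F|$, so it adds some node of $S_j$ with probability at least $|F_j|/(2|F|)$. This also shows that the entries of sample $j$ are independent and uniform in $S_j$, given their number. For (c), a fixed assignment fails with probability at most $e^{-\eta^2\beta k/2}$ on a sample of size $k$, and there are at most $|\scX|^n$ assignments. Failures add at most $1/4$ to the expected number of errors after the phase. We account for this at the end, and analyze each step only when no earlier failure has occurred.

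\emph{Few fixable errors are discarded.} Let $x$ be an optimal assignment, and write $B=B_x$ and $D=D_x$. Let $F^0$ be the set of all errors at the start of the phase, and put $W=|F^0|+\opt$. Then $|D|\le W$. Call the errors in $F^0\setminus B$ \emph{fixable}.

Fix $h$, condition on the history through Step~1, and suppose that sample $j$ has $s$ entries. Apply Lemma~\ref{l:cover} to the empirical distribution of this sample, with $\bar f=2^{j+1}$. It shows that some container $K$ with scouts in the sample has
\[
\hE\,|(F\setminus B)(u)\setminus K(u)|\le\eta2^{j+1}+\eta\,\hE|D(u)| .
\]
By the stopping rule of Step~3,
\begin{equation}\label{e:greedy}
\hE\,|(F\setminus B)(u)\setminus K^j(u)|\le2\eta\,2^{j+1}+\eta\,\hE|D(u)| .
\end{equation}

Consider the functions $u\mapsto2^{-j-1}|(F\setminus B)(u)\setminus K'(u)|$ on $S_j$, where $K'$ ranges over all unions of at most $1/\eta$ containers. They take values in $[0,1]$. The family does not depend on the sample, and the logarithm of its size is $\scO\bigl(T\eta^{-1}\ln(n|\scX|)\bigr)$. By Hoeffding's inequality and the choice of $s$, the expected maximum deviation between sample means and true means is at most $\eta$.

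Take expectations in (\ref{e:greedy}), multiply by $|S_j|$, and use $2^{j+1}|S_j|\le2|F_j|$. The expected number of fixable errors discarded from the lists of $S_j$ is at most
\[
6\eta|F_j|+\eta\sum_{u\in S_j}|D(u)| .
\]
Summed over $j$, this is at most $7\eta W$. By (b), the classes with fewer than $s$ entries contain at most $\eta|F|+w_0$ errors in total. So each value of $h$ discards at most $8\eta W+w_0$ fixable errors in expectation.

\emph{Progress in a phase.} By (a), no errors remain in the lists after Step~1 with $h=1$. Thus every error of $F^0$ outside $H$ either lies in $B$ or is a discarded fixable error. Also by (a), $\beta|H|\le4|F^0|$. The sample error rate of $x'$ is at most that of $x$, whose expectation is $|B\cap H|/|H|$. By (c), the expected number of errors in $H$ after the update is at most $(1+\eta)|B\cap H|+4\eta|F^0|$. Altogether, the expected number of errors after the phase is at most
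\begin{equation}\label{e:phase}
\opt+5\eta W+\Lambda(8\eta W+w_0)+\frac14
\le\opt+\frac\varepsilon4\bigl(|F^0|+\opt\bigr)+\frac w2 .
\end{equation}
Iterating over the $L+1$ phases gives
\[
\E M\le\frac{(1+\varepsilon/4)\,\opt+w/2}{1-\varepsilon/4}+n^2\,4^{-L-1}\le(1+\varepsilon)\,\opt+w .\qedhere
\]
\end{proof}

\begin{proof}[Proof of Theorem~\ref{t:time}]
\textbf{Part 1.} In \sel, the queried lists have total length $\scO(n)$. A depth-first topological sort that visits nodes and lists in their stored order computes $\sigma$ in time $\scO(n)$, and it ignores the order of the samples. One pass over the lists of the anchors computes all the values $a(v)$. Linear-time selection in each list then finds the edges of rank at most $h/8$. Line~2 of \sift\ needs one more topological sort. So a call to \sift\ on $m$ edges takes time $\scO(m+n^2/w)$ and a constant number of query batches. The levels partition $E$ and can be processed in parallel. Summing over the $5L$ rounds gives both bounds.

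\textbf{Part 2.} Take $\varepsilon=1$ and change \algt\ in two places.

In Step~3, run the fitting procedure on the lists of the $s$ sampled nodes, with multiplicity. It returns an assignment $\hat x$ with $\hE|B_{\hat x}(u)|\le\alpha\,\hE|B(u)|$. Let $K^j$ be a single random container, drawn as in Lemma~\ref{l:cover} from $\hat x$ and the empirical distribution. Since $|D_{\hat x}(u)|\le f(u)+|B_{\hat x}(u)|$, the lemma shows that, in expectation over this draw,
\begin{align*}
\hE\,|F(u)\setminus K^j(u)|
&\le\hE|B_{\hat x}(u)|+\eta2^{j+1}+\eta\,\hE|D_{\hat x}(u)|\\
&\le2\eta\,2^{j+1}+2\alpha\,\hE|B(u)| .
\end{align*}
Use this in place of (\ref{e:greedy}). Each value of $h$ then discards at most $8\eta W+w_0+2\alpha\,\opt$ fixable errors in expectation.

At the end of the phase, obtain $x'$ from the fitting procedure. The expected number of errors left in $H$ is at most $(1+\eta)\alpha|B\cap H|+4\eta|F^0|$.

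The bound (\ref{e:phase}) becomes $\scO(\alpha\Lambda)\,\opt+|F^0|/4+w/2$, and iterating it gives the stated mistake bound. The number of queries is unchanged. A container can be computed from its definition by enumerating pairs of types for each edge, so the running time is polynomial in $n$ and $|\scX|$. The claim for the status model follows from $d=1$, $|\scX|=n$ and the algorithm of \cite{enss98}.
\end{proof}

\end{document}
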